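# Exact Recovery and Rank Pruning by Reweighted Column-Pair Tensor Factorization from a Small Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-pair factorizations of the weighted tensor Schatten-$p$ norm avoid singular value decompositions (SVDs) and are meant to find the rank by pruning redundant columns. Existing guarantees for robust completion with these models stop at stationarity. This paper proves recovery and rank identification for a version of the iteration that minimizes each factor block exactly, uses safeguarded weights with exponents $p+q>1$, and lowers the smoothing level of the $\ell_1$ loss geometrically.

The target is an incoherent $n\times n\times n_3$ tensor with randomly sampled entries. The errors are i.i.d. and symmetric, need no moments, and vanish with probability at least $\beta>0$. A further small fraction of each row and column may be altered adversarially. From a small Gaussian initialization of any width between the tubal rank and $n$, the iterates converge linearly to the target with high probability. The sample size is $n\log n$ times an unoptimized polynomial in the rank, coherence, condition number, $n_3$, $1/\beta$, and the inverse safeguard. It does not depend on the width.

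If ties between weights are broken by an arbitrarily small perturbation, the number of surviving pairs in each transform slice equals the rank of that slice. The surviving index sets are independent and uniformly distributed. Pruning by slice-averaged energy therefore returns the tubal rank once the slices are sorted, but can retain almost every column otherwise.

## I. Introduction

Robust tensor completion asks for a low-rank tensor $\mathcal X^\star$, given a corrupted copy $\mathcal Y$ on a set $\Omega$ of entries. In the t-product framework [2], a tensor is transformed along its third mode into matrices $X_1,\dots,X_{n_3}$. Their ranks form the multi-rank, and the largest is the tubal rank. The convex approach [3] penalizes their singular values linearly:

$$
\min_{\mathcal X}\ \|\mathcal P_\Omega(\mathcal X-\mathcal Y)\|_1+\lambda\sum_{s,a}\sigma_a(X_s).
$$

Wang *et al.* [1] use the weighted Schatten-$p$ penalty

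$$
\phi(t)=t^p(t+\epsilon)^{q-1},\qquad 0<p,q\le1,\quad p+q\ge1,\quad\epsilon>0.
$$

Extending the matrix identity of [5], they show that

$$
\sum_{s,a}\phi(\sigma_a(X_s))=\min_{X_s=U_sV_s^\top}\sum_{s,a}\phi(t_{s,a}),\qquad t_{s,a}=\frac{|U_se_a|^2+|V_se_a|^2}{2}.\tag{1}
$$

Their model WS$_p$TF-II penalizes the pair energies $t_{s,a}$ directly. Its solver starts from an overestimated factor width, alternates reweighted SVD-free updates, and deletes pairs whose energy becomes small.

The analysis in [1] shows, under boundedness and nondegeneracy assumptions, that accumulation points are stationary for a smoothed objective. Sensitivity to the initialization and the width is listed there as a limitation. Two questions remain: does such an iteration find $\mathcal X^\star$, and does pruning find its rank? A study of global minimizers cannot answer them, because one large outlier makes the global minimizer wrong (Remark 3).

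This paper answers both questions by following the whole trajectory. The iteration differs from that of [1] in three ways. Each block is minimized exactly, the smoothing level tends to zero, and the weights may carry a small tie-breaking factor. The contributions, all under Assumption 1, are as follows.

- **Recovery.** From a small random initialization, the iterates converge linearly to an incoherent $\mathcal X^\star$. Any fraction below one of the sampled entries may carry i.i.d. symmetric outliers, and a small additional fraction may be adversarial. No spectral initialization, sample splitting, orthogonalization, or row clipping is used.
- **Independence of the width.** The sample size and the recovery rate are the same for every width between the tubal rank and $n$. When the other parameters are fixed, $O(n\log n)$ entries suffice, which is the optimal order.
- **Rank identification.** With tie-breaking, exactly $\operatorname{rank}(X_s^\star)$ pairs survive in slice $s$ after polynomially many sweeps. The remaining energy decays geometrically.
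- **The pruned width.** We determine the distribution of the width returned by the pruning statistic of [1]. Sorting each slice first makes this width equal to the tubal rank.

Section II reviews earlier work, and Section III fixes notation. Section IV presents the algorithm and the theorems. Section V concludes, and the appendices contain the proofs.

## II. Related Work

### A. Column-Pair Regularization and Rank Adaptation

Alternating reweighted minimization with column deletion is due to Giampouras *et al.* [4], who prove convergence to stationary points. For a related group-sparse model, Chen, Sun, and Zhang [6] prove that columns of distinct norms are orthogonal at critical points. They also obtain error bounds for suitable critical points under restricted strong convexity, which entrywise sampling does not satisfy. Extra width is not automatically harmless: McRae and Zhang [7] show that it can create spurious local minima despite Frobenius regularization.

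Weights that increase with the index are standard in weighted Schatten-$p$ minimization [8]. Unequal column weights are also known to break rotational symmetry in linear autoencoders [9]. Our tie-breaking factor borrows this idea.

### B. Recovery Guarantees

Convex programs recover a matrix from missing entries and dense errors with random signs [10]. The nonconvex robust methods of [11]–[13] use spectral steps and the true rank, and they tolerate an outlier fraction that decreases with the rank. Without outliers, a carefully initialized nonconvex method attains nearly optimal sample size [14]. These results depend on the rank and conditioning far more mildly than ours.

Li, Liang, and Risteski [15] analyze alternating least squares at the exact rank, with clipping and orthogonalization, and allow random initialization. We adopt their idea of using a spectral gap to show that few rows behave badly. Stöger and Soltanolkotabi [16] showed that a small random initialization acts as a power iteration, an idea we also use. A tubal-rank analysis of small initialization appears in [17].

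Ma and Fattahi treat overestimated rank for Gaussian measurements with outliers [18], and for noiseless positive semidefinite completion [19]. For entrywise corruptions, Gong, Lai, and Ma [20] report the success of small initialization numerically and study the optimality of the true factors. The use of Huber-type losses against a majority of symmetric outliers follows [21], and decreasing the smoothing level is classical in reweighted least squares [22].

Table I compares these guarantees. We know of no earlier result that combines its first four properties, even for matrices.

**Table I. Recovery guarantees for nonconvex iterations.**

| Work | Sampled entries | Gross errors | Random start | Overestimated width | Rank by pruning |
|---|:-:|:-:|:-:|:-:|:-:|
| [11]–[13] | ✓ | ✓ | | | |
| [15] | ✓ | | ✓ | | |
| [16], [17] | | | ✓ | ✓ | |
| [18] | | ✓ | ✓ | ✓ | |
| [19] | ✓ | | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

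## III. Notations and Preliminaries

### A. Transform-Based Tensor Algebra

Fix an orthogonal matrix $L\in\mathbb R^{n_3\times n_3}$, such as the normalized discrete cosine transform. The transform slices of a tensor are $X_s=\sum_cL_{sc}\mathcal X(:,:,c)$. For $\mathcal U,\mathcal V\in\mathbb R^{n\times R\times n_3}$, the t-product $\mathcal U*\mathcal V^\top$ has slices $U_sV_s^\top$.

We identify a tensor with the block-diagonal matrix of its transform slices and write it without the slice index. The t-product then becomes $UV^\top$. A calligraphic symbol $\mathcal X_e$, with $e=(i,j,c)$, denotes an entry in the original domain.

The Euclidean norm is $|\cdot|$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The symbols $\dagger$ and $\odot$ denote the pseudoinverse and the entrywise product. Logarithms are natural.

### B. Standard Inequalities

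**Lemma 1.**

1. ([23]) Let $S$ be a sum of independent centered $d_1\times d_2$ random matrices of norm at most $B$, and let $v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$. Then $\mathbb P(\|S\|\ge t)\le(d_1+d_2)\exp\big(-t^2/(2v+2Bt/3)\big)$.
2. ([24]) For any matrix $M$ and vectors $x_i,y_j$, we have $\|M\odot[\langle x_i,y_j\rangle]\|\le\|M\|\max_i|x_i|\max_j|y_j|$.
3. ([25]) An $r\times r$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G^{-1}\|\ge t)\le2.35\sqrt r/t$.

## IV. Reweighted Column-Pair Factorization with Continuation

### A. Model Formulation

Let $\pi$ be the sampling rate, and put $d=\pi n$. The smoothed $\ell_1$ loss is

$$
f_\delta(X)=\frac1d\sum_{e\in\Omega}\sqrt{(\mathcal X_e-\mathcal Y_e)^2+(\delta/n)^2}.
$$

The solver of [1] evaluates its weights at $\max\{t,\epsilon_t\}$, where $\epsilon_t>0$ is a safeguard. After normalization, this corresponds to the penalty

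$$
\varphi(0)=0,\qquad\varphi'(t)=\phi'(\max\{t,\epsilon_t\})/\phi'(\epsilon_t).\tag{2}
$$

Fix $\eta\in[0,1/2]$, and set $\gamma_a=1-\eta(R-a)/R$ for $1\le a\le R$. Let $o_s(a)$ be the position of pair $a$ when the pairs of slice $s$ are listed by decreasing energy. Equal energies are ordered by the initial energies, which will be distinct almost surely. Define

$$
\Psi(U,V)=\sum_{s,a}\gamma_{o_s(a)}\varphi(t_{s,a}),\qquad W=\operatorname{diag}\big(\gamma_{o_s(a)}\varphi'(t_{s,a})\big)_{s,a}.\tag{3}
$$

The objective is $f_\delta(UV^\top)+\lambda\Psi(U,V)$. For $\eta=0$, it is the safeguarded WS$_p$TF-II objective, up to scaling.

The order $o_s$ minimizes the sum in (3) over all permutations, and $\varphi$ is concave. Hence, with $W$ evaluated at $(U,V)$,

$$
\Psi(U',V')\le\Psi(U,V)+\tfrac12\big(\|U'\|_W^2-\|U\|_W^2+\|V'\|_W^2-\|V\|_W^2\big),\tag{4}
$$

where $\|U\|_W=\|UW^{1/2}\|_F$.

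### B. Alternating Optimization

**Algorithm 1.** *Input:* the observations, the rate $\pi$, the width $R$, and $\lambda,\beta,\eta,\sigma_0$.

Set $\delta_0=\beta/(8\lambda)$, $\rho=\lambda^{1/4}$, and $k_0=\lceil\log(1/\sigma_0)\rceil$. Let $\mathcal U^0=0$, and give $\mathcal V^0$ independent $N(0,\sigma_0^2)$ entries. For $k=1,2,\dots$, perform the following sweep.

1. Set $\delta_k=\delta_0\rho^{\max\{k-k_0,0\}}$, and evaluate $W$ at $(U^{k-1},V^{k-1})$.
2. Set $U^k=\arg\min_U\ f_{\delta_k}(U(V^{k-1})^\top)+\frac\lambda2\|U\|_W^2$.
3. Set $V^k=\arg\min_V\ f_{\delta_k}(U^kV^\top)+\frac\lambda2\|V\|_W^2$.
4. Set $X^k=U^k(V^k)^\top$.

### C. Theoretical Analysis

**Assumption 1.** Let $n\ge3$ and $\mathcal X^\star\in\mathbb R^{n\times n\times n_3}$.

1. *Target.* The slices have compact SVDs $X_s^\star=P_s\Sigma_sQ_s^\top$ of ranks $r_s\ge0$, and $r=\max_sr_s\ge1$. All nonzero singular values lie in $[1,\kappa]$. Every row of $P_s$ and $Q_s$ has squared norm at most $\mu r/n$.
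2. *Penalty.* The function $\varphi$ is concave and $C^1$ on $[0,\infty)$, with $\varphi(0)=0$. For some $\nu\in(0,1]$ and $\Lambda\ge1$,
$$\Lambda^{-1}(1+t)^{\nu-1}\le\varphi'(t)\le1.$$
3. *Parameters.* We have $r\le R\le n$, $0<\beta\le1$, $0<\sigma_0\le n^{-9}$, and
$$0<\lambda\le\Theta^{-C_\nu},\qquad\Theta=2\mu r\kappa n_3\Lambda/\beta,$$
where $C_\nu$ is a sufficiently large constant depending only on $\nu$.
4. *Sampling.* Entries are observed independently with probability $\pi\ge\lambda^{-11}(\log n)/n$.
5. *Corruption.* First, $\mathcal Y_e=\mathcal X_e^\star+\xi_e/n$. The $\xi_e$ are i.i.d., symmetric, independent of $\Omega$, and satisfy $\mathbb P(\xi_e=0)\ge\beta$. An adversary then changes at most $\lambda^6d$ observed values in each row and column of each frontal slice. The adversary may see everything except the initialization.

**Theorem 1 (Recovery from a small random initialization).** Under Assumption 1, for any $\eta\in[0,1/2]$, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which Algorithm 1 satisfies

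$$
\|X^k-X^\star\|_F\le\lambda^{(k-k_0)/8}\qquad\text{for all }k>k_0.
$$

The proof is given in Appendices A and B, where $\mathcal E$ is specified. Its main step compares one robust block update with a ridge regression on the true singular subspaces. The comparison holds uniformly over the weights and the current factor, so the same observations can be reused in every sweep.

**Theorem 2 (Identification of the multi-rank).** Under Assumption 1, let $0<\eta\le1/2$ and $k_1=k_0+2\lceil R^2/(\lambda\eta^2)\rceil$. On $\mathcal E$, there are sets $I_s\subseteq\{1,\dots,R\}$ with $|I_s|=r_s$ such that, after every sweep $k\ge k_1$ and for every $s$,

$$
t_{s,a}\ge\frac12\quad(a\in I_s),\qquad\sum_{a\notin I_s}t_{s,a}\le\lambda^{1/2}\Big(1-\frac{\eta}{2R}\Big)^{k-k_1}.
$$

The pruning statistic of [1] is the slice average $E_a=n_3^{-1}\sum_st_{s,a}$.

**Theorem 3 (The pruned width).** In the setting of Theorem 2, fix $k\ge k_1$ and delete every column with $E_a\le1/(4n_3)$.

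1. If the pairs in each slice are first sorted by energy, exactly $r$ columns remain.
2. Without sorting, the remaining columns are $\bigcup_sI_s$. Conditionally on $\mathcal E$, the $I_s$ are independent uniform subsets of sizes $r_s$, and the expected remaining width is
$$R\Big(1-\prod_s(1-r_s/R)\Big).$$

The proofs are given in Appendix C. For 31 slices of equal rank and $R=10r$, the last formula gives about 96% of the initial width. Sorting reduces this to 10% and does not change the tensor $X^k$.

**Remark 1 (Weighted Schatten-$p$ penalties).** Let $\nu=p+q-1>0$ and $\epsilon_t\le1$. With $x=t/(t+\epsilon)$,
$$t^{1-\nu}\phi'(t)=x^{1-q}\,[p-(1-q)x].$$
The first factor is nondecreasing in $t$, and the bracket lies in $[\nu,1]$. Thus (2) satisfies Assumption 1 with $\Lambda=1/(\nu\epsilon_t)$. If $\epsilon_t\le1/2$, the safeguard is inactive on all surviving pairs in Theorem 2.

**Remark 2 (Parameters).** The algorithm needs only upper bounds on $\mu,r,\kappa$, and lower bounds on the clean fraction and the smallest nonzero singular value. The last bound is normalized to one. With $\lambda=\Theta^{-C_\nu}$, an expected sample size of $\Theta^{11C_\nu}n_3\,n\log n$ suffices. For fixed $\Theta$, the order $n\log n$ is necessary, since otherwise some horizontal slice is unobserved with high probability.

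**Remark 3 (Global minimizers).** Suppose $\varphi(t)=o(t)$ and $R>r$, and let one observed entry have an error of size $M$. Fitting that entry with one more pair per slice lowers $f_0$ by $M/d$. It raises $\Psi$ by at most $n_3\varphi(M)$. For large $M$, the tensor $\mathcal X^\star$ is therefore not a global minimizer, although Algorithm 1 converges to it.

### D. Computational Complexity

Each block update splits into $n$ smooth, strongly convex problems in $n_3R$ variables. Evaluating all their gradients costs $O((|\Omega|+n)n_3R)$ operations, and no SVD is required. With $\sigma_0=n^{-9}$, accuracy $\varepsilon$ takes $O(\log(n/\varepsilon))$ sweeps. Rank identification takes $O(\log n+R^2/(\lambda\eta^2))$ sweeps. These counts exclude the inner iterations used to solve the block problems.

## V. Conclusion

Under Assumption 1, reweighted column-pair factorization with exact block updates and continuation recovers the target from a small random start, at any overestimated width up to $n$. With tie-breaking, it also identifies the multi-rank. Because the slices choose their surviving columns independently, they should be sorted before pruning.

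The results are asymptotic in nature: the polynomial in $\Theta$ has a large degree and does not give practical parameter values. The proofs do not cover the single majorization step per block used in [1], the boundary case $p+q=1$, or pruning with $\eta=0$. Asymmetric outliers are covered only up to the small adversarial fraction.

## Appendix A. Analysis of One Block Update

The letter $K$ denotes a number between $1$ and $\Theta^C$, where $C$ depends only on $\nu$. Its value may change between occurrences, but it never depends on $n$, $R$, $\lambda$, $\eta$, or the sweep index. Only finitely many such numbers occur. We choose $C_\nu$ last, so that each is at most $\lambda^{-1/50}$. In the appendices, $O(y)$ denotes a quantity of Euclidean or Frobenius norm at most $Ky$. Note that $n\ge d\ge\lambda^{-11}$ and $1\le\delta_0\le1/\lambda$.

Put $h(x)=\sqrt{1+x^2}$ and $\omega(x)=\min\{x^2,|x|\}$. We have $|h'|\le1$, $0<h''\le1$, $|h'''|\le1$, and $|(\log h'')'|\le3/2$. Taylor's formula gives

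$$
|h'(y+x)-h'(y)-h''(y)x|\le\omega(x),\tag{5}
$$

$$
h(y+x)-h(y)-h'(y)x\ge\tfrac15h''(y)(|x|-1).\tag{6}
$$

Also $\omega(x+y)\le4\omega(x)+4\omega(y)$ and $\omega(Kx)\le K^2\omega(x)$.

Let $\theta=\theta_\delta=\mathbb Eh''(\xi_e/\delta)\in[\beta,1]$, computed before the adversary acts. From now on, $\xi_e=n(\mathcal Y_e-\mathcal X_e^\star)$ denotes the actual error. We abbreviate $h_e'=h'(\xi_e/\delta)$ and $h_e''=h''(\xi_e/\delta)$. The tensor $Z_\delta(X)=-\nabla f_\delta(X)$ has entries $d^{-1}h'(n(\mathcal Y_e-\mathcal X_e)/\delta)$ on $\Omega$ and vanishes elsewhere.

For $e=(i,j,c)$, define the stacked vectors

$$
x_i^\star=\sqrt n\,(\Sigma_sP_s^\top e_i)_s,\qquad\mathbf q_e=\sqrt n\,(L_{sc}Q_s^\top e_j)_s.
$$

They satisfy

$$
n\mathcal X_e^\star=\langle x_i^\star,\mathbf q_e\rangle,\quad|x_i^\star|^2\le\kappa^2n_3\mu r,\quad|\mathbf q_e|^2\le\mu r,\quad\frac1n\sum_{j,c}\mathbf q_e\mathbf q_e^\top=I.
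$$

Finally, $[y_e]_i$ denotes $d^{-1}\sum y_e$, summed over the observed entries with first index $i$.

### A. Regularity of the Observations

For each $c$, let $M_c^0,M_c^1,M_c^2$ be the $n\times n$ matrices with entries $1/d$, $h_e'/d$, and $h_e''/d$ at observed positions $(i,j,c)$, and zeros elsewhere.

**Lemma 2.** With probability at least $1-n^{-3}$, the following hold for all $\delta>0$, all $c$, and all $i$. The row sums of $M_c^0$ are at most $2$, and

$$
\|M_c^0-\tfrac1n\mathbf 1\mathbf 1^\top\|,\quad\|M_c^1\|,\quad\|M_c^2-\tfrac\theta n\mathbf 1\mathbf 1^\top\|\ \le\lambda^5,\tag{7}
$$

$$
\big|[h_e'\mathbf q_e]_i\big|,\quad\big\|[h_e''\mathbf q_e\mathbf q_e^\top]_i-\theta I\big\|\ \le\lambda^5.\tag{8}
$$

The same statements hold with rows and columns exchanged.

*Proof.* First ignore the adversary. Write $\xi_e=\varsigma_eg(y_e)$, where the $\varsigma_e$ are random signs, the $y_e$ are uniform on $(0,1)$, all are independent, and $g\ge0$ is nondecreasing.

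For every $\delta$, the functions $h'(g(y)/\delta)$ and $h''(g(y)/\delta)$ are monotone with values in $[0,1]$. Each is therefore an average of indicators of intervals. It suffices to bound the deviations from the mean, uniformly over intervals $J$, after replacing $h_e'$ by $\varsigma_e1\{y_e\in J\}$ and $h_e''$ by $1\{y_e\in J\}$. The case $J=(0,1)$ includes $M_c^0$.

For fixed $J$, every sum in the lemma satisfies Lemma 1(1) with $B,v\le K/d$. Its deviation is at most $K\sqrt{(\log n)/d}\le K\lambda^{11/2}$, except with probability $n^{-30}$. Take a union bound over all indices and all intervals with endpoints in $n^{-10}\mathbb Z$.

Except with probability $n^{-4}$, no grid cell contains two of the $y_e$. Passing to an arbitrary interval then changes each deviation by at most $K/d$.

The adversary changes each matrix in (7) by a matrix with absolute row and column sums at most $2\lambda^6$. It changes the sums in (8) by at most $K\lambda^6$. Each total is below $\lambda^5$. ∎

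From now on, we assume the conclusion of Lemma 2.

### B. Reduction to Ridge Regression

**Lemma 3.** Let $\Gamma$ be a fixed power of $\Theta$, let $0<\delta\le\delta_0$, and let $W$ be diagonal with $\Gamma^{-1}I\preceq W\preceq I$. Write $V=QG+N$ with $G=Q^\top V$. Assume

$$
\|V\|_F\le\Gamma,\qquad\|N\|_F\le\lambda^{3/2}\delta.
$$

If $\delta<\delta_0$, assume also $GG^\top\succeq\Gamma^{-2}I$. Let $U$ minimize $f_\delta(UV^\top)+\frac\lambda2\|U\|_W^2$, and put

$$
\tau=\lambda\delta/\theta,\qquad\tilde F=\Sigma G(G^\top G+\tau W)^{-1},\qquad A=(\Sigma-\tilde FG^\top)/\tau.
$$

Then, with $K$ depending on $\Gamma$:

1. $\tilde FW=AG$ and $\|\tilde F\|_F,\|A\|_F\le K$;
2. $\|U-P\tilde F\|_F\le K\lambda^2\delta$;
3. $\|Z_\delta(UV^\top)-\lambda PAQ^\top\|\le K\lambda^{3/2}$.

The same holds for the update of $V$, with $P$ and $Q$ exchanged.

*Proof.* **Step 1: the ridge solution.** Put $S=(G^\top G+\tau W)^{-1}G^\top$. The vector $Sx$ minimizes $|x-Gu|^2+\tau u^\top Wu$, so $G^\top(x-GSx)=\tau WSx$. We claim

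$$
\|S\|\le K,\qquad\|I-GS\|\le K\tau.\tag{9}
$$

If $\delta=\delta_0$, then $\tau\ge\beta/8$, and comparison with $u=0$ proves both bounds. Otherwise, comparison with $u=G^\dagger x$ proves the first, and the normal equation gives the second. Since $\tilde F=\Sigma S^\top$ and $\tau A=\Sigma(I-GS)$ have rank at most $n_3r$, part 1 follows.

**Step 2: the row problems.** Put $u_i=\sqrt n\,(U_s^\top e_i)_s$ and $\mathbf b_e=\delta^{-1}\sqrt n\,(L_{sc}N_s^\top e_j)_s$. Then

$$
\frac1n\sum_{j,c}|\mathbf b_e|^2\le\lambda^3,\qquad\sum_{j,c}\mathbf q_e\mathbf b_e^\top=0.\tag{10}
$$

With $x=(x_i^\star-Gu)/\delta$, the vector $u_i$ minimizes the convex function

$$
J_i(u)=\delta\big[h(\xi_e/\delta+\langle x,\mathbf q_e\rangle-\langle u,\mathbf b_e\rangle)\big]_i+\tfrac\lambda2u^\top Wu.
$$

The corresponding scaled row of $P\tilde F$ is $\tilde u_i=Sx_i^\star$. Put $\tilde x_i=(x_i^\star-G\tilde u_i)/\delta$. By (9),

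$$
|\tilde u_i|\le K,\qquad|\tilde x_i|\le K\lambda,\qquad\lambda W\tilde u_i=\theta G^\top\tilde x_i.\tag{11}
$$

Write $u=\tilde u_i+\Delta$ and $\zeta=G\Delta/\delta$, so that $x=\tilde x_i-\zeta$. Let $z_e$ be $h'$ evaluated at the argument of $h$ in $J_i$. Set $\alpha=[z_e\mathbf q_e]_i-\theta x$ and $\alpha'=[z_e\mathbf b_e]_i$. Using (11),

$$
\nabla J_i(u)=\frac\theta\delta(G^\top G+\tau W)\Delta-G^\top\alpha-\delta\alpha'.\tag{12}
$$

**Step 3: few rows are exceptional.** Consider the four quantities

$$
g_i=[\,|\mathbf b_e|\,]_i,\qquad[\omega(|\mathbf b_e|)]_i,\qquad[h_e'\mathbf b_e]_i,\qquad[h_e''\mathbf q_e\mathbf b_e^\top]_i.
$$

Replace the matrices $M_c^0,M_c^1,M_c^2$ in these sums by their approximations in (7). By (10), the resulting values are at most $\sqrt{n_3}\lambda^{3/2}$, at most $\lambda^3$, zero, and zero.

Let $\varrho_i$ be the sum of the Euclidean or Frobenius norms of the four replacement errors. Applying (7) to each coordinate gives $\frac1n\sum_i\varrho_i^2\le K\lambda^{13}$. Call row $i$ good if $\varrho_i\le\lambda^3$, and bad otherwise. At most $K\lambda^7n$ rows are bad. Since $g_i\le1+\varrho_i$,

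$$
\frac1n\sum_{i\text{ bad}}(1+g_i)^2\le K\lambda^7.\tag{13}
$$

**Step 4: good rows.** Suppose $y:=|\zeta|+\lambda|\Delta|\le\lambda$. Then $|x|\le K\lambda$ and $|u|\le K$. By (5), and because $h'$ is bounded and Lipschitz,

$$
z_e=h_e'+h_e''\big(\langle x,\mathbf q_e\rangle-\langle u,\mathbf b_e\rangle\big)+O\big(\lambda^2+\omega(|\mathbf b_e|)\big),\tag{14}
$$

$$
z_e=h_e'+h_e''\langle x,\mathbf q_e\rangle+O\big(\lambda^2+\min\{1,|\mathbf b_e|\}\big).\tag{15}
$$

For a good row, (14) and (8) give $|\alpha|\le K\lambda^2$, while (15) gives $|\alpha'|\le K\lambda^3$. Since $\lambda/\delta\ge\lambda^2$, identity (12) yields

$$
\frac1\delta\langle\nabla J_i,\Delta\rangle=\theta|\zeta|^2+\frac\lambda\delta\Delta^\top W\Delta-\langle\alpha,\zeta\rangle-\langle\alpha',\Delta\rangle\ge\frac{y^2}K-K\lambda^2y.
$$

This is positive when $y=\lambda$. By convexity, the minimizer has $y<\lambda$, and the same inequality then gives $y\le K\lambda^2$. Solving (12) at the minimizer,

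$$
|\Delta|\le\frac\delta\theta\|S\||\alpha|+\frac{\Gamma\delta}\lambda|\alpha'|\le K\lambda^2\delta.\tag{16}
$$

**Step 5: arbitrary rows.** We claim that every row minimizer satisfies

$$
|\Delta|\le K\lambda^{-1}\delta(1+g_i).\tag{17}
$$

The condition $\lambda Wu=[z_e(G^\top\mathbf q_e+\delta\mathbf b_e)]_i$ gives $|u|\le K\lambda^{-1}(1+\delta g_i)$. This proves (17) if $\delta(1+g_i)\ge1$.

Otherwise $|u|\le K/\lambda$ and $\delta<1\le\delta_0$, so $\|G^\dagger\|\le\Gamma$. Put

$$
\psi(x)=[h(\xi_e/\delta+\langle x,\mathbf q_e\rangle)-h(\xi_e/\delta)]_i.
$$

By (6), (8), and $\langle x,\mathbf q_e\rangle^2\le\sqrt{\mu r}\,|x|\,|\langle x,\mathbf q_e\rangle|$, we have $\psi(x)\ge|x|/K-K$. Also $\psi(\tilde x_i)\le K$. By (11), the quadratic term of $J_i$ at $u$ exceeds its value at $\tilde u_i$ by at least $\theta\delta\langle\tilde x_i,\zeta\rangle\ge-K\lambda\delta|\zeta|$.

Since $h$ is 1-Lipschitz, the inequality $J_i(u)\le J_i(\tilde u_i)$ now gives

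$$
|\zeta|/K\le K+K\lambda|\zeta|+Kg_i/\lambda.
$$

Thus $|\zeta|\le K(1+g_i)/\lambda$, and $\Delta_1=\delta G^\dagger\zeta$ obeys (17). The remainder $\Delta_0=\Delta-\Delta_1$ lies in $\ker G$. Pairing (12) with it gives $\lambda\Delta_0^\top W\Delta=\delta\langle\alpha',\Delta_0\rangle$. As $|\alpha'|\le g_i$, we get $|\Delta_0|\le\Gamma(|\Delta_1|+\delta g_i/\lambda)$, which proves (17).

Combining (13), (16), and (17) proves part 2:

$$
\|U-P\tilde F\|_F^2=\frac1n\sum_i|u_i-\tilde u_i|^2\le K\delta^2(\lambda^4+\lambda^5).
$$

**Step 6: the gradient.** At the minimizers, (15) and $|\zeta|\le K\lambda^2$ on good rows give

$$
z_e=h_e'+h_e''\langle\tilde x_i,\mathbf q_e\rangle+O\big(\lambda^2+\min\{1,|\mathbf b_e|\}+1\{i\text{ bad}\}\big).
$$

Divide by $d$ and consider frontal slice $c$. The first term is $M_c^1$, of norm at most $\lambda^5$.

The second term is $M_c^2\odot[\langle\tilde x_i,\mathbf q_e\rangle]$. Replacing $M_c^2$ by $\frac\theta n\mathbf 1\mathbf 1^\top$ gives exactly the corresponding frontal slice of $\lambda PAQ^\top$. By Lemma 1(2), the replacement costs at most $K\lambda^5$ in spectral norm.

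The remainder is dominated entrywise by $K(\lambda^2M_c^0+M_c^0D_1+D_2M_c^0)$. Here $D_1,D_2$ are diagonal with entries in $[0,1]$, and $\|D_1\|_F^2\le\lambda^3n$, $\|D_2\|_F^2\le K\lambda^7n$. By (7), this nonnegative matrix has spectral norm at most $K\lambda^{3/2}$. Passing to transform slices costs a factor $\sqrt{n_3}$, which proves part 3. ∎

## Appendix B. Proof of Theorem 1

Write $\Psi^k=\Psi(U^k,V^k)$, $F^k=P^\top U^k$, and $G^k=Q^\top V^k$. The total energy $T=\sum t_{s,a}$ satisfies $T\ge\Psi\ge\frac12\varphi(T)\ge\frac12T\varphi'(T)$. Hence, for $y\ge1$,

$$
\Psi\le y\quad\Longrightarrow\quad T\le(4\Lambda y)^{1/\nu}\ \text{ and }\ W\succeq\frac{I}{2\Lambda(1+T)}.\tag{18}
$$

During the first $k_0$ sweeps, $\tau=\lambda\delta_0/\theta$ is fixed and lies in $[\beta/8,1/8]$.

**Step 1: the event $\mathcal E$.** Put $B_0=(\tau/\lambda)Z_{\delta_0}(0)$. Lemma 3 with $V=0$ gives $\|B_0-X^\star\|\le K\lambda^{1/2}\le\rho$. Let $\hat\Sigma$ and $\hat Q$ collect the top $r_s$ singular values and right singular vectors of each slice of $B_0$. Then $\hat\Sigma\succeq I/2$, and all other singular values are at most $\rho$. Moreover,

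$$
\|(I-\hat Q\hat Q^\top)Q\|\le\|X^\star(I-\hat Q\hat Q^\top)\|\le2\rho.
$$

Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds and

$$
\|V^0\|_F\le n^2\sigma_0,\qquad\sigma_{\min}(\hat Q^\top V^0)\ge n^{-5}\sigma_0.\tag{19}
$$

The transform slices of $V^0$ are Gaussian and independent of $\hat Q$. Apply Lemma 1(3) to a square submatrix of each $\hat Q_s^\top V_s^0$, and use a Gaussian tail bound for the first inequality. This gives $\mathbb P(\mathcal E)\ge1-n^{-2}$. The rest of the proof is deterministic.

**Step 2: boundedness.** We show by induction that, for $0\le k\le k_0$,

$$
\Psi^k\le3\Theta^2,\qquad\|V^k-QG^k\|_F\le\lambda^{3/2}\rho\delta_0.\tag{20}
$$

This holds at $k=0$, where $\Psi^0\le1$. Suppose it holds at $k-1$. By (18), Lemma 3 applies to the update of $U$. Its conclusions allow a second application, with a larger $\Gamma$, to the update of $V$. This proves the second bound in (20) and gives $\|X^k\|_*\le K$.

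Let $Z^\star=Z_{\delta_0}(X^\star)$, so that $\|Z^\star\|\le K\lambda^5$. We have $|\Omega|\le2dnn_3$ and $|n\mathcal X_e^\star|\le\kappa\sqrt{n_3}\mu r$. Since $h''\le1$,

$$
f_{\delta_0}(0)\le f_{\delta_0}(X^\star)+\langle Z^\star,X^\star\rangle+2\lambda\Theta^2.
$$

Convexity gives $f_{\delta_0}(X^k)\ge f_{\delta_0}(X^\star)-\langle Z^\star,X^k-X^\star\rangle$. By (4), the objective does not increase during these sweeps. Therefore

$$
\Psi^k\le\Psi^0+2\Theta^2+\lambda^{-1}\langle Z^\star,X^k\rangle\le3\Theta^2.
$$

**Step 3: the columns find the signal subspace.** Call $C$ a *selector* for $V$ if $\|VC-Q\|\le1/2$. Selectors for $U$ are defined with $P$ in place of $Q$.

Let $k_*$ be the least integer with $\lambda^{k_*}\le n^{-20}$. Then $\lambda^{-k_*}\le n^{21}$, so $K^{2k_*}\le n$ for each of our constants. In particular, $4^{k_*}\le n$. Also $\rho^{2k_*}\le n^{-10}$.

The optimality condition of an update reads

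$$
U=\hat BV(\tau W)^{-1},\qquad\hat B=(\tau/\lambda)Z_{\delta_0}(UV^\top).\tag{21}
$$

By Lemma 3, $\|\hat B\|\le K$. Thus all factors in the first $k_*$ sweeps have Frobenius norm at most $n^3\sigma_0$. The map $X\mapsto(\tau/\lambda)Z_{\delta_0}(X)$ is Lipschitz in Frobenius norm with constant $n/(d\theta)\le n$. Hence $\|\hat B-B_0\|\le n^7\sigma_0^2$ in these sweeps. Iterating (21) gives

$$
V^{k_*}=\Phi V^0D^{-1},\qquad\|D\|\le1,\qquad\|\Phi-(B_0^\top B_0)^{k_*}\|\le n^9\sigma_0^2,
$$

where $D$ is a product of the matrices $\tau W$.

Put $C_0=(\hat Q^\top V^0)^\dagger\hat\Sigma^{-2k_*}\hat Q^\top Q$. By (19), $\|C_0\|\le n^6/\sigma_0$ and $\|V^0C_0\|\le n^8$. The leading part $\hat Q\hat\Sigma^{2k_*}\hat Q^\top$ of $(B_0^\top B_0)^{k_*}$ maps $V^0C_0$ to $\hat Q\hat Q^\top Q$. Consequently,

$$
\|V^{k_*}DC_0-Q\|\le2\rho+n^{-2}+n^{17}\sigma_0^2\le\tfrac12.
$$

So $V^{k_*}$ has a selector of norm at most $n^6/\sigma_0$.

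**Step 4: every signal direction grows.** For any update in the first $k_0$ sweeps, put $B=\hat B+UV^\top$. By (21),

$$
U(V^\top V+\tau W)=BV.
$$

Since $X^\star=P(\tau A+\tilde FG^\top)Q^\top$, Lemma 3 gives $\|B-X^\star\|\le K\lambda^{1/2}\le\rho$.

Let $C$ be a selector for $V$. Then $\Xi=\Sigma Q^\top VC$ satisfies $\|\Xi^{-1}\|\le2$. Define $C^+=(V^\top V+\tau W)C\,\Xi^{-1}$. Since $UC^+=P+(B-X^\star)VC\,\Xi^{-1}$,

$$
\|UC^+-P\|\le3\rho,\qquad\|C^+\|\le3\|V\|+\tfrac14\|C\|.
$$

Thus $C^+$ is a selector for $U$, and the same argument applies to updates of $V$. We have $16^{k_*-k_0}n^6/\sigma_0\le n^8\sigma_0\le1$. It follows that $V^{k_0}$ has a selector of norm at most $K$, and therefore

$$
\sigma_{\min}(G^{k_0})\ge1/K.\tag{22}
$$

**Step 5: continuation.** For $k>k_0$, put $\varepsilon_k=\rho^{k-k_0}$. Both $\lambda\delta_k/\theta_{\delta_k}$ and $\lambda^2\delta_k$ are at most $\varepsilon_k$. If Lemma 3 applies at the start of sweep $k$, then

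$$
F^kW=AG^{k-1}+O(\varepsilon_k),\qquad F^k(G^{k-1})^\top=\Sigma+O(\varepsilon_k).\tag{23}
$$

As $K\varepsilon_k\le1/2$, this implies $\sigma_{\min}(F^k)\ge1/(2\|G^{k-1}\|)$. So Lemma 3 also applies to the second update:

$$
G^kW=A'F^k+O(\varepsilon_k),\qquad F^k(G^k)^\top=\Sigma+O(\varepsilon_k).\tag{24}
$$

Here $A$ and $A'$ are block diagonal with Frobenius norm at most $K$. Moreover,

$$
\|U^k-PF^k\|_F+\|V^k-QG^k\|_F\le K\lambda^2\delta_k\le\lambda^{3/2}\delta_{k+1}.\tag{25}
$$

By (20) and (22), these estimates hold at $k=k_0+1$. In particular, $\Psi^{k_0+1}\le y_1$ for a fixed power $y_1$ of $\Theta$.

We continue by induction on three statements: $\Psi^k\le y_1+1$, $\|F^k(G^k)^\top-\Sigma\|\le1/2$, and $\|V^k-QG^k\|_F\le\lambda^{3/2}\delta_{k+1}$. If they hold up to $k-1$, then by (18) they give (23)–(25) up to sweep $k$, with constants independent of $k$. This proves the last two statements at $k$.

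For the first statement, let $k\ge k_0+2$ and use

$$
\tfrac12\big(\|U^k\|_W^2-\|U^{k-1}\|_W^2+\|U^k-U^{k-1}\|_W^2\big)=\langle U^kW,U^k-U^{k-1}\rangle.
$$

By (23) and (25), the right side equals $\langle A,(F^k-F^{k-1})(G^{k-1})^\top\rangle+O(\varepsilon_k)$. By (23) at $k$ and (24) at $k-1$, this is $O(\varepsilon_{k-1})$. The same computation for $V$ gives $O(\varepsilon_k)$. Now (4) yields

$$
\Psi^k+K^{-1}\|V^k-V^{k-1}\|_F^2\le\Psi^{k-1}+K\varepsilon_{k-1}.\tag{26}
$$

The error terms sum to at most $2K\rho\le1$, which closes the induction.

Finally, (24) and (25) give $\|X^k-X^\star\|_F\le K\varepsilon_k\le\lambda^{(k-k_0)/8}$. ∎

## Appendix C. Proofs for Rank Pruning

### A. Proof of Theorem 2

Put $g=\eta/R$ and $\ell_0=\lceil1/(\lambda g^2)\rceil$. If pair $a$ precedes pair $a'$ in the energy order of a slice, their weights satisfy

$$
w_a\le(1-g)w_{a'}.\tag{27}
$$

All weights are at least $1/K$. Hence $|w_a^2-w_{a'}^2|\ge g/K$ for distinct pairs in a slice.

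**Step 1: a nearly stationary sweep.** Summing (26) shows that some $k'\in(k_0+\ell_0,k_0+2\ell_0]$ satisfies

$$
\|V^{k'}-V^{k'-1}\|_F\le K\lambda^{1/2}g.
$$

Also $\varepsilon_{k'}\le1/\ell_0\le\lambda g^2$.

If $r_s=0$, the theorem for slice $s$ follows from (25). Otherwise, fix the slice and drop its index. By (23) and (24), the matrix $G=G^{k'}$ satisfies

$$
GW^2=A'AG+O(\lambda^{1/2}g).
$$

Let $\Pi=G^\dagger G$, the orthogonal projector onto its row space. Then $\Pi W^2(I-\Pi)=O(\lambda^{1/2}g)$, so $\Pi W^2-W^2\Pi=O(\lambda^{1/2}g)$. The separation of the weights gives

$$
\sum_a\Pi_{aa}(1-\Pi_{aa})=\sum_{a\ne a'}\Pi_{aa'}^2\le K\lambda.
$$

Let $J=\{a:\Pi_{aa}>1/2\}$. Then $\sum_a|\Pi_{aa}-1\{a\in J\}|\le K\lambda<1$. Since $\operatorname{tr}\Pi=r_s$, we obtain $|J|=r_s$.

Let subscripts $J$ and $J^c$ select columns. As $G=G\Pi$, we have $G_{J^c}=O(\lambda^{1/2})$. By (23) and the choice of $k'$, also $F^{k'}_{J^c}=O(\lambda^{1/2})$.

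**Step 2: the selected pairs stay large.** Let $F,G$ be the current coordinate matrices, at the end of sweep $k'$ or after any later update. Suppose

$$
\|F_{J^c}\|_F,\ \|G_{J^c}\|_F\le\rho.\tag{28}
$$

By (23) or (24), $\sigma_{\min}(F_JG_J^\top)\ge1/2$. Thus $\|F_J^{-1}\|,\|G_J^{-1}\|\le K$.

Removing any one of the $r_s$ rank-one terms of $F_JG_J^\top$ makes it singular. Each term therefore has norm at least $1/2$, so $t_{s,a}\ge1/2$ for $a\in J$. By (25) and (28), all other energies are below $1/2$. Hence $J$ comes first in the energy order.

**Step 3: the other pairs contract.** For the most recently updated factor, say $G$, put $H=G_J^{-1}G_{J^c}$. We prove by induction that, $\ell$ block updates after sweep $k'$, condition (28) holds and

$$
\|H\|_F\le\lambda^{1/3}(1-g/2)^\ell.\tag{29}
$$

Steps 1 and 2 give the case $\ell=0$. Suppose the next update occurs in sweep $k$ and produces $F$. Then $FW=AG+O(\varepsilon_k)$, and consequently

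$$
F_{J^c}=F_JW_JHW_{J^c}^{-1}+O(\varepsilon_k),
$$

where $W_J$ and $W_{J^c}$ are the diagonal blocks of $W$. This gives $\|F_{J^c}\|_F\le K\lambda^{1/3}\le\rho$, so (28) persists.

By the induction hypothesis, $J$ came first when $W$ was evaluated. Hence (27) and Step 2 give

$$
\|F_J^{-1}F_{J^c}\|_F\le(1-g)\|H\|_F+K\varepsilon_k.
$$

Since $\varepsilon_k\le\lambda g^2\rho^{\ell/2}$, the last term is at most $\frac g2\lambda^{1/3}(1-g/2)^\ell$. This proves (29) at $\ell+1$. An update of the other factor is symmetric.

By (25) and (29), the total energy outside $J$ after sweep $k\ge k'$ is at most $K\lambda^{2/3}(1-g/2)^{k-k'}$. Since $k'\le k_1$, the theorem holds with $I_s=J$. ∎

### B. Proof of Theorem 3

By Theorem 2, $E_a\ge1/(2n_3)$ if $a\in\bigcup_sI_s$, and $E_a\le\lambda^{1/2}\le1/(4n_3)$ otherwise. The remaining columns are therefore $\bigcup_sI_s$. Sorting replaces each $I_s$ by $\{1,\dots,r_s\}$, which proves part 1.

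For part 2, permute the columns of each $V_s^0$ by its own permutation. This preserves the distribution of $V^0$ and the event $\mathcal E$. Algorithm 1 commutes with these permutations, so the conditional law of $(I_s)_s$ is invariant under them. They act transitively on tuples of subsets with sizes $(r_s)_s$, so this law is uniform. A given column is absent from every $I_s$ with probability $\prod_s(1-r_s/R)$. Summing over columns completes the proof. ∎

## References

[1] B. Wang, F. Zhang, W. Wang, and J. Wang, "Robust low-rank tensor completion via factorized weighted tensor Schatten-$p$ norm minimization," arXiv:2609.14307, 2026.

[2] E. Kernfeld, M. Kilmer, and S. Aeron, "Tensor–tensor products with invertible linear transforms," *Linear Algebra Appl.*, vol. 485, 2015.

[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis with a new tensor nuclear norm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

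[4] P. Giampouras, A. Rontogiannis, and K. Koutroumbas, "Alternating iteratively reweighted least squares minimization for low-rank matrix factorization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[5] P. Giampouras, R. Vidal, A. Rontogiannis, and B. Haeffele, "A novel variational form of the Schatten-$p$ quasi-norm," in *Proc. NeurIPS*, 2020.

[6] Y. Chen, D. Sun, and L. Zhang, "Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization," arXiv:2606.29973, 2026.

[7] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381, 2026.

[8] Y. Xie, S. Gu, Y. Liu, W. Zuo, W. Zhang, and L. Zhang, "Weighted Schatten $p$-norm minimization for image denoising and background subtraction," *IEEE Trans. Image Process.*, vol. 25, 2016.

[9] X. Bao, J. Lucas, S. Sachdeva, and R. Grosse, "Regularized linear autoencoders recover the principal components, eventually," in *Proc. NeurIPS*, 2020.

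[10] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] X. Yi, D. Park, Y. Chen, and C. Caramanis, "Fast algorithms for robust PCA via gradient descent," in *Proc. NeurIPS*, 2016.

[12] Y. Cherapanamjeri, K. Gupta, and P. Jain, "Nearly optimal robust matrix completion," in *Proc. ICML*, 2017.

[13] T. Wang and K. Wei, "Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions," arXiv:2407.19446, 2024.

[14] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048, 2026.

[15] Y. Li, Y. Liang, and A. Risteski, "Recovery guarantee of weighted low-rank approximation via alternating minimization," in *Proc. ICML*, 2016.

[16] D. Stöger and M. Soltanolkotabi, "Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction," in *Proc. NeurIPS*, 2021.

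[17] Z. Liu, H. Geng, X. Wang, Y. Tang, Z. Han, and Y. Wang, "The power of small initialization in noisy low-tubal-rank tensor recovery," arXiv:2603.02729, 2026.

[18] J. Ma and S. Fattahi, "Global convergence of sub-gradient method for robust matrix recovery: Small initialization, noisy measurements, and over-parameterization," *J. Mach. Learn. Res.*, vol. 24, 2023.

[19] J. Ma and S. Fattahi, "Convergence of gradient descent with small initialization for unregularized matrix completion," in *Proc. COLT*, 2024.

[20] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[21] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," in *Proc. NeurIPS*, 2021.

[22] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, 2010.

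[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[24] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991, Sec. 5.5.

[25] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.
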